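# Complete Training Tables of Linear Size for Recognition Algorithms with Representative Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recognition with two classes and $n$ binary features by weighted voting over admissible conjunctions is studied. The weights are nonnegative, and the lengths of the disjunctive normal forms are unrestricted. A training table is called complete if every test table disjoint from it, however labeled, is recognized without error by some algorithm of this family. A complete table with at most $(32+o(1))n$ objects is constructed. Every complete table is shown to have at least $n/(\log_2 n+2)$ objects, and a linear lower bound is obtained for tables contained in a ball of radius $O(\sqrt n)$. Almost every partition of the cube into two classes can be recognized exactly from $O(n)$ suitably chosen objects, whereas the partition by parity requires all $2^n$.

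## 1. NOTATION AND FORMULATION OF THE PROBLEM

Objects are vertices of the cube $E^n=\{0,1\}^n$, and each belongs to one of two classes $K_1$, $K_2$. A training table is a set $T\subseteq E^n$ with labels $\sigma(t)=1$ for $t\in K_1$ and $\sigma(t)=-1$ for $t\in K_2$. Both labels are assumed to occur, and $N=|T|$.

An elementary conjunction $Q$ is identified with its interval, and $\Phi(Q)$ is the set of its free coordinates. We write $e_i$ for the $i$th unit vector, $\Delta(x,y)$ for the set of coordinates in which $x$ and $y$ differ, and $\delta_x$ for the indicator function of $x$. For a real function $\lambda$, put $\lambda(Q)=\sum_{x\in Q}\lambda(x)$.

An interval $Q$ is *admissible* if $Q\cap T$ is nonempty and all its objects have the same label, denoted by $\sigma(Q)$. An algorithm of Zhuravlev's family [1], which is a variant of the model in [2], is specified by weights $W(Q)$, $W(t)$ and two disjunctive normal forms (DNFs). The DNFs consist of admissible conjunctions and cover $T\cap K_1$ and $T\cap K_2$, respectively. Throughout, the weights are nonnegative, as in problem (10) of [1], and the DNFs may have any length.

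The difference between the estimates of an object $x$ for the two classes is

$$g(x)=\Gamma_1(x)-\Gamma_2(x)=\sum_Q \sigma(Q)\,c_Q\,Q(x),\qquad c_Q=W(Q)\sum_{t\in Q\cap T}W(t)\ge 0. \tag{1}$$

The object goes to $K_1$ if $g(x)>0$, goes to $K_2$ if $g(x)<0$, and is rejected otherwise. Conversely, every sum (1) over admissible intervals with $c_Q\ge0$ is realized on $E^n\setminus T$ by an algorithm. It suffices to put $W(t)=1$ and to add the one-point intervals $\{t\}$, $t\in T$, with positive weights. This algorithm also recognizes $T$ correctly.

In [1], the DNFs and weights are chosen to maximize the independent check functional $\varphi_{in}$, the fraction of correctly recognized objects in a test table disjoint from $T$. A test object cannot in general be corrected on its own, since a conjunction covering it must reach a training object of one class while avoiding all those of the other. We ask how large $T$ must be for this restriction to disappear.

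**Definition 1.** A training table $T$ is *complete* if, for every test table in $E^n\setminus T$ with arbitrary labels, some algorithm has $\varphi_{in}=1$. The least size of a complete table in $E^n$ is denoted by $M(n)$.

A table is complete if every vertex outside it has a training neighbor in each class, but this condition requires $\Omega(2^n/n)$ objects. We prove that

$$\frac{n}{\log_2 n+2}\le M(n)\le(32+o(1))\,n .$$

Among tables lying in a ball of radius $\sqrt n$, the least size of a complete table is of order exactly $n$. For unrestricted tables, the logarithmic gap is not closed here.

Correctness on a given test sample is a classical subject of the algebraic theory of algorithms, where it is achieved by passing to a closure of the family [3, 4]. For algorithms with representative sets, this was done in [5]. No closure is taken below. Classifiers justified by admissible conjunctions are also studied in the logical analysis of data [6], and capacity bounds for short DNFs of rank 3 are given in [7]. The least number of precedents that represent a given function has been investigated for nearest-neighbor and related rules [8–11]. A comparison is made in Section 5.

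## 2. A CRITERION OF COMPLETENESS

**Definition 2.** A function $\lambda\colon E^n\to\mathbb R$ is *compatible* with $T$ if it vanishes on $T$ and

$$\sigma(Q)\lambda(Q)\ge0\quad\text{for every admissible } Q. \tag{2}$$

A compatible function that is not identically zero is called an *obstruction*.

The next statement is an instance of linear programming duality. An analogous criterion for boosting appears in [12].

**Proposition 1.** *A table is complete if and only if it has no obstruction. If $\lambda$ is an obstruction, then no algorithm is correct on the test table $\{x:\lambda(x)\ne0\}$ with the labels $-\operatorname{sign}\lambda(x)$.*

**Proof.** Let $\lambda$ be an obstruction. By (1) and (2), every algorithm satisfies

$$\sum_x\lambda(x)g(x)=\sum_Q c_Q\,\sigma(Q)\lambda(Q)\ge0 .$$

Correctness on the indicated test table would make the left-hand side negative.

The restrictions of the sums (1) to $U=E^n\setminus T$ form a finitely generated, hence closed, convex cone in $\mathbb R^U$. If $T$ is not complete, this cone is not the whole space. Some nonzero linear functional is then nonnegative on it. Its coefficients, extended by zero to $T$, form an obstruction. ∎

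## 3. CONSTRUCTION OF A COMPLETE TABLE OF LINEAR SIZE

Two auxiliary facts are needed. Define $f$ on $E^2$ by $f(1,1)=1$ and $f=-1$ at the other three vertices.

**Proposition 2.** *Suppose that $\nu\colon E^2\to\mathbb R$ satisfies $f(p)\nu(P)\ge0$ for every interval $P\subseteq E^2$ and every $p\in P$. Then $\nu\equiv0$.*

**Proof.** The square and its two edges through $(1,1)$ each contain vertices of both signs, so $\nu$ has sum zero on each of them. Hence $\nu(0,1)=\nu(1,0)=-\nu(1,1)$ and $\nu(0,0)=\nu(1,1)$. The one-point intervals give $\nu(0,0)\le0\le\nu(1,1)$, so all four values vanish. ∎

**Proposition 3.** *There are sets $D=D_r\subseteq E^r$, $r\ge2$, such that $|D_r|=o(2^r)$ and the following holds.*

(∗) *If an interval $R\subseteq E^r$ has at least two fixed coordinates, then $R\oplus e_l$ meets $D$ for at least two of its fixed coordinates $l$.*

**Proof.** Let $b\ge1$ be the largest integer with $2(2^b-1)\le r$. Take a $b\times r$ matrix $A$ over $GF(2)$ in which every nonzero column occurs at least twice. Put

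$$\Sigma=\{0,e_1,\dots,e_b\},\qquad D=\{z\in E^r: Az\in\Sigma\}.$$

Then $|D|=(b+1)2^{r-b}=o(2^r)$.

Let $z\in R$, and let $V$ be the span of the columns indexed by $\Phi(R)$. If $V=GF(2)^b$, every translate of $R$ meets $D$. Otherwise, since the affine hull of $\Sigma$ is the whole space, there is a $\xi\in\Sigma$ with $h=\xi+Az\notin V$. At least two columns equal $h$. Their indices $l$ lie outside $\Phi(R)$, and $A(z\oplus e_l)=\xi$ for each of them. ∎

Every $n\ge8$ can be written as

$$n=4+r+m,\qquad r\ge2,\qquad 2^{r-1}\le m\le2^r .$$

Write objects as $(p,q,z,y)\in E^2\times E^2\times E^r\times E^m$. Partition $E^r$ into $m$ intervals $C_1,\dots,C_m$, each a vertex or an edge. Let $\bar C_i$ be the image of $C_i$ under negation of all coordinates. Put

$$G_+=\{(p,q):f(p)=f(q)\},\qquad G_-=\{(p,q):f(p)\ne f(q)\},$$

$$B_0=E^4\times D,\qquad B_i=(G_+\times C_i)\cup(G_-\times\bar C_i),\quad i=1,\dots,m .$$

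The sets $B_1,\dots,B_m$ partition $E^{4+r}$, and each has at most 32 elements. The table $T^*$ consists of

- the objects $(p,q,z,0)$ with $(p,q,z)\in B_0$, labeled $-f(p)$;
- the objects $(p,q,z,e_i)$ with $(p,q,z)\in B_i$, $i=1,\dots,m$, labeled $f(p)$.

Thus $|T^*|=16(2^r+|D|)$, where $2^r\le 2m<2n$.

**Theorem 1.** *The table $T^*$ is complete. Consequently, $M(n)<64n$ for all $n\ge8$, and $M(n)\le(32+o(1))n$.*

**Proof.** Let $\lambda$ be compatible with $T^*$, and write $\lambda_y(p,q,z)=\lambda(p,q,z,y)$. By Proposition 1, it suffices to show that every $\lambda_y$ vanishes. We use induction on the number of ones in $y$.

*Case 1: $y=0$.* Let $x=(p,q,z,0)\notin T^*$, so that $z\notin D$. Since $(p,q,z)\in B_i$ for some $i\ge1$, the vertex $x$ has the training neighbor $(p,q,z,e_i)$, labeled $f(p)$. By (∗), it also has a training neighbor $(p,q,z',0)$, labeled $-f(p)$. Condition (2) for these two edges gives $\lambda(x)=0$.

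*Case 2: $y=e_i$.* Fix $(p,q)$. Put $C=C_i$ if $(p,q)\in G_+$ and $C=\bar C_i$ otherwise. The function $\mu(z)=f(p)\lambda_y(p,q,z)$ vanishes on $C$. Moreover,

$$\mu(E^r)\ge0,\qquad \mu(R)\le0\ \text{ for every interval } R \text{ that meets } D \text{ and misses } C. \tag{3}$$

The first inequality is (2) for the interval $\{(p,q)\}\times E^r\times\{e_i\}$. The second follows from Case 1 and (2) for the interval $\{(p,q)\}\times R\times\{0,e_i\}$, which is admissible with label $-f(p)$.

Let $z\in D\setminus C$. Choose a coordinate $l_0$ that separates $z$ from $C$. Starting from $C$, repeatedly replace the current interval $R$ by $R\cup(R\oplus e_l)$, where $l\ne l_0$ is a fixed coordinate of $R$ and $R\oplus e_l$ meets $D$. By (∗), this is possible until only $l_0$ remains fixed. Do the same in the opposite half of $E^r$, starting from $\{z\}$.

The added intervals partition $E^r\setminus(C\cup\{z\})$, and each of them meets $D$. Therefore (3) yields

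$$0\le\mu(E^r)\le\mu(z)\le0 .$$

So $\mu$ vanishes on $C\cup D$.

A vertex $w\notin C\cup D$ has two neighbors in $D$ by (∗), and at most one of them lies in the interval $C$. For a neighbor $z\in D\setminus C$, (3) gives $\mu(w)=\mu(\{w,z\})\le0$. Thus $\mu\le0$ everywhere. Since $\mu(E^r)\ge0$, we obtain $\mu\equiv0$.

*Case 3: $y_i=y_j=1$ for some $i\ne j$.* The intervals $C_i$ and $C_j$ are disjoint, so some coordinate $l$ is fixed in them at opposite values. Let $H$ be either of the two halves of $E^r$ determined by this coordinate. We show that $\lambda_y$ vanishes on $E^4\times H$.

After interchanging $i$ and $j$ if necessary, $C_i$ and $\bar C_j$ lie in $H$, while $\bar C_i$ and $C_j$ miss $H$. Choose $u\in C_i$ and $v\in\bar C_j$.

Consider a vertex $(p,q)$ and an interval $P\subseteq E^4$ such that

$$(p,q)\in P,\qquad\text{and either } P\subseteq E^2\times\{q\}\ \text{ or }\ P\subseteq\{p\}\times E^2. \tag{4}$$

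If $(p',q')\in P$ lies in the same set $G_\pm$ as $(p,q)$, then $f(p')=f(p)$.

Suppose that $(p,q)\in G_+$, and let $R\subseteq H$ be an interval containing $u$. The training objects in the interval

$$P\times R\times\{y':e_i\le y'\le y\}$$

form the nonempty set $(P\cap G_+)\times(R\cap C_i)\times\{e_i\}$. This interval is therefore admissible with label $f(p)$. By the induction hypothesis, the sum of $\lambda$ over it is $\lambda_y(P\times R)$. The same argument applies to $G_-$, $v$, and $j$. Hence, under (4), for intervals $R\subseteq H$,

$$f(p)\lambda_y(P\times R)\ge0\quad\text{if } (p,q)\in G_+,\ u\in R,\quad\text{or if } (p,q)\in G_-,\ v\in R. \tag{5}$$

For $I\subseteq\{1,\dots,r\}\setminus\{l\}$, put

$$\chi_I(z)=\prod_{k\in I}(-1)^{z_k},\qquad \mu_I(p,q)=\sum_{z\in H}\lambda_y(p,q,z)\chi_I(z).$$

Assume that $\lambda_y\not\equiv0$ on $E^4\times H$. The functions $\chi_I$ form a basis on $H$, so there is an inclusion-minimal $I$ with $\mu_I\not\equiv0$.

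For $w\in H$, let $R_w$ be the interval of all $z\in H$ that agree with $w$ on $I$. Its indicator on $H$ is $2^{-|I|}\sum_{J\subseteq I}\chi_J(w)\chi_J(z)$. By the minimality of $I$,

$$\lambda_y(P\times R_w)=2^{-|I|}\chi_I(w)\mu_I(P).$$

Put $\mu=\chi_I(u)\mu_I$ and $\kappa=\chi_I(u)\chi_I(v)\in\{1,-1\}$. Taking $R=R_u$ and $R=R_v$ in (5), we find that, under (4),

$$f(p)\mu(P)\ge0\ \text{ if } (p,q)\in G_+,\qquad \kappa f(p)\mu(P)\ge0\ \text{ if } (p,q)\in G_- .$$

If $\kappa=1$, then $f(p)\mu(P)\ge0$ in both cases, and Proposition 2 applies to every square $E^2\times\{q\}$. If $\kappa=-1$, then $f(q)\mu(P)\ge0$ in both cases, and it applies to every square $\{p\}\times E^2$. Either way $\mu\equiv0$, contrary to the choice of $I$. ∎

**Corollary.** *Take any partition of $E^n$ into two classes that agrees with $T^*$, and any test table disjoint from $T^*$. Some algorithm is correct on both tables and errs on every other object.*

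Indeed, it suffices to reverse the labels of the other objects and apply completeness.

The value of the sliding check as a measure of quality was questioned in [1]. The corollary shows that the independent check, when the DNFs and weights are optimized against it, can also be uninformative, even with $O(n)$ training objects and a test table of any size.

## 4. LOWER BOUNDS FOR THE SIZE OF COMPLETE TABLES

**Definition 3.** A set $I$ of coordinates is *$d$-separating* for $T$ if, for all $s,t\in T$, the set $\Delta_I(s,t)=\Delta(s,t)\cap I$ is either empty or has at least $d$ elements.

The following merging argument resembles the one used for two-neighbor bootstrap percolation on the cube [13].

**Proposition 4.** *For every integer $d\ge1$, there is a $d$-separating set $I$ with $|I|\ge n-(N-1)(d-1)$.*

**Proof.** Start with all coordinates. While $0<|\Delta_I(s,t)|<d$ for some pair, remove $\Delta_I(s,t)$ from $I$. Each step reduces the number of distinct projections of training objects onto $I$, so there are at most $N-1$ steps. ∎

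**Proposition 5.** *If $T$ has a nonempty $d$-separating set $I$ with $2^d\ge4N$, then $T$ is not complete. In particular, a complete table has no constant feature.*

**Proof.** For $t\in T$ and $J\subseteq I$, define

$$\psi_{t,J}(x)=\begin{cases}(-1)^{|\Delta(x,t)|+1}&\text{if } \emptyset\ne\Delta(x,t)\subseteq J,\\ 0&\text{otherwise.}\end{cases}$$

Call $J$ *allowed for $t$* if it contains none of the nonempty sets $\Delta_I(t,t')$, $t'\in T$. For such $J$, the function $\psi_{t,J}$ vanishes on $T$. Put

$$\lambda=\sum_{t\in T}\ \sum_{J\text{ allowed for }t}\sigma(t)\psi_{t,J}.$$

Let $Q$ be admissible, let $s\in Q\cap T$, and write $\Phi=\Phi(Q)$. The function $\delta_t-\psi_{t,J}$ alternates in sign on the interval through $t$ with free set $J$. Its sum over any subinterval of positive dimension is therefore zero. This has two consequences.

(a) If $t\in Q$, then $\psi_{t,J}(Q)=1$ when $J\cap\Phi\ne\emptyset$, and $\psi_{t,J}(Q)=0$ otherwise.

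(b) If $t\notin Q$, then $|\psi_{t,J}(Q)|\le1$. The value can be nonzero only when $J\cap\Phi=\emptyset$ and $J$ contains the nonempty set $\Delta(s,t)\setminus\Phi$. In that event,

$$|\Delta_I(s,t)|\ge d,\qquad J\cap\Delta_I(s,t)=\Delta_I(s,t)\setminus\Phi. \tag{6}$$

If $\Phi\cap I=\emptyset$, no $J$ satisfying (6) is allowed for $t$. Hence $\lambda(Q)=0$.

Now let $\Phi\cap I\ne\emptyset$. At least $2^{|I|-1}-(N-1)2^{|I|-d}$ sets allowed for $s$ meet $\Phi$. For each $t\notin Q$, at most $2^{|I|-d}$ sets $J$ satisfy (6). All training objects in $Q$ have label $\sigma(Q)$, so

$$\sigma(Q)\lambda(Q)\ge2^{|I|}\left(\tfrac12-2(N-1)2^{-d}\right)>0 .$$

Thus $\lambda$ is compatible. For $i\in I$, the vertex $s\oplus e_i$ is not in $T$, since $d\ge2$. The strict inequality therefore applies to the edge $\{s,s\oplus e_i\}$, and $\lambda$ is an obstruction.

Finally, a constant feature forms a $d$-separating set for every $d$. ∎

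**Theorem 2.** *Every complete table satisfies $n\le(N-1)(\lceil\log_2N\rceil+1)$. Consequently, $M(n)\ge n/(\log_2n+2)$.*

**Proof.** If the first inequality fails, Proposition 4 with $d=\lceil\log_2N\rceil+2$ gives a nonempty $d$-separating set, contrary to Proposition 5. The second assertion follows from the first when $N\le n$ and is immediate when $N>n$. ∎

Below we use Hoeffding's inequality [14]: a sum of $k$ independent fair bits is at most $k/2-h$ with probability at most $\exp(-2h^2/k)$, for $h\ge0$.

**Corollary.** *Let $N\le2^{n/7}$ objects be drawn independently and uniformly from $E^n$. With probability tending to 1, no labeling makes them a complete table.*

Indeed, some pair is at distance at most $n/7+3$ with probability $O(2^{2n/7}e^{-25n/98})=o(1)$. Otherwise, Proposition 5 applies to the set of all coordinates.

A different obstruction removes the logarithm when many pairs of features fail to take all four combinations of values.

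**Theorem 3.** *If $T$ is complete, then at most $nN$ elementary conjunctions of rank 2 vanish on all of $T$.*

**Proof.** Suppose that there are more. Form a graph on the $2n$ literals by joining $a$ and $b$ whenever $ab$ is such a conjunction. For a literal $a$ and $t\in T$, let $G(a,t)$ be the set of neighbors $b$ of $a$ with $b(t)=1$. Call the pair $(a,t)$ *active* if $G(a,t)\ne\emptyset$. An active pair has $a(t)=0$, so there are at most $nN$ of them.

We delete edges, updating these notions after each deletion. Suppose that for some $a$ there is a nonempty $Y\subseteq T$ such that all pairs $(a,t)$, $t\in Y$, are active and $|\bigcup_{t\in Y}G(a,t)|\le|Y|$. Delete the edges from $a$ to this union. At most $|Y|$ edges are lost, and at least $|Y|$ pairs become inactive permanently.

At most $nN$ edges are deleted in all, so the final graph has an edge. In that graph,

$$\Bigl|\bigcup_{t\in Y}G(a,t)\Bigr|>|Y| \tag{7}$$

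whenever $Y\ne\emptyset$ and all pairs $(a,t)$, $t\in Y$, are active. An active pair exists, because $T$ has no constant feature.

For an active pair $(a,t)$, let $t^a$ be obtained from $t$ by flipping the variable of $a$. We have $a(t^a)=b(t^a)=1$ for $b\in G(a,t)$, so $t^a\notin T$. Put

$$\lambda=\sum_{(a,t)\text{ active}}\sigma(t)\,\delta_{t^a}.$$

Let $Q$ be admissible and $s\in Q\cap T$. Let $k$ be the number of active pairs $(b,s)$ with $s^b\in Q$. Put

$$Y_a=\{t\in T\setminus Q:\ (a,t)\text{ is active},\ t^a\in Q\},\qquad J_a=\bigcup_{t\in Y_a}G(a,t).$$

The terms of $\lambda$ with $t\in Q$ have sign $\sigma(Q)$. Hence

$$\sigma(Q)\lambda(Q)\ge k-\sum_a|Y_a|. \tag{8}$$

If $Y_a\ne\emptyset$, then $a=1$ throughout $Q$. Let $t\in Y_a$ and $b\in G(a,t)$. Since $a(s)=1$, we have $b(s)=0$, whereas $b(t^a)=1$. So the variable of $b$ is free in $Q$, and $s^b\in Q$. The pair $(b,s)$ is active because $a\in G(b,s)$. Thus each $b\in J_a$ gives a pair counted by $k$.

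The sets $J_a$ are pairwise disjoint. To see this, suppose that the same $b$ also lies in $J_{a'}$, where $a'\ne a$. Both $a$ and $a'$ equal 1 on $Q$, so their variables differ. Then $a'(t)=a'(t^a)=1$ and $b(t)=1$, although $a'b$ vanishes on $T$.

It follows that $k\ge\sum_a|J_a|$. By (7), the right-hand side of (8) is positive if some $Y_a$ is nonempty, and otherwise it equals $k$. So $\lambda$ is compatible, and $\lambda(Q)\ne0$ whenever $k\ge1$. The last condition holds for the admissible edge $\{s,s^b\}$ of any active pair $(b,s)$. Therefore $\lambda$ is an obstruction, which contradicts completeness. ∎

**Corollary.** *A complete table contained in a Hamming ball of radius $\rho$ has*

$$N\ge\frac{n(n-1)}{2n+\rho^2}.$$

To see this, move the center of the ball to 0. At least $\binom n2-N\rho^2/2$ conjunctions $x_ix_j$ vanish on $T$, and Theorem 3 applies.

The bound is linear for $\rho=O(\sqrt n)$ and equals $(1/2-o(1))n$ for $\rho=o(\sqrt n)$. The table $T^*$ lies in a ball of radius $r+5\le\log_2n+6$, so its size has the least possible order among such tables.

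## 5. ON THE NUMBER OF OBJECTS NEEDED TO RECOGNIZE A GIVEN PARTITION

So far, the training labels could be chosen freely. Now let the classes be prescribed by a nonconstant function $F\colon E^n\to\{1,-1\}$. Denote by $L(F)$ the least size of a table labeled by $F$ for which some algorithm recognizes all of $E^n$ correctly. "Almost all" refers to a fraction of the functions that tends to 1 as $n\to\infty$.

**Theorem 4.** *For almost all $F$,*

$$\sqrt n/10<L(F)\le(32+o(1))n,$$

*and a complete table labeled by $F$ satisfies the upper bound.*

**Proof.** Let the values of $F$ be independent fair signs.

*Upper bound.* We find an isometric copy of $T^*$ whose labels agree with $F$. Call a vector $y\in E^m$ of even weight *suitable* if $F(p,q,z,y)=-f(p)$ for all $(p,q,z)\in B_0$. These $2^{m-1}$ events are independent, and each has probability $2^{-16|D|}=2^{-o(m)}$. A suitable vector therefore exists with probability tending to 1. Let $y^0$ be the first one. Its choice does not depend on the values of $F$ at objects with $y$ of odd weight.

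Form a bipartite graph on two copies of $\{1,\dots,m\}$. Join $i$ to $j$ if

$$F(p,q,z,y^0\oplus e_j)=f(p)\quad\text{for all }(p,q,z)\in B_i .$$

The sets $B_i\times\{y^0\oplus e_j\}$ are pairwise disjoint. Hence the edges are independent, and each has probability at least $2^{-32}$. By the Erdős–Rényi theorem [15], a balanced bipartite graph with independent edges, whose probabilities are bounded below by a positive constant, has a perfect matching with probability tending to 1.

Permute the last $m$ coordinates according to this matching, and then add $y^0$ to them. This isometry takes $T^*$ to a table labeled by $F$. Isometries preserve intervals, so the new table is complete.

*Lower bound.* Almost all $F$ have the following property.

(∗∗) For every $t\in E^n$ and every set $J$ of at least $8\sqrt n$ coordinates, at least a quarter of the vertices $x=t\oplus e_i\oplus e_j$, where $i,j\in J$ and $i<j$, satisfy $F(x)\ne F(t)$.

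For fixed $t$ and $J$, there are at least $28n$ such vertices. By Hoeffding's inequality, the property fails with probability at most $e^{-7n/2}$. There are at most $4^n$ pairs $(t,J)$, which proves the claim.

Let $F$ satisfy (∗∗), let $n$ be large, and let $T$ be labeled by $F$ with $N\le\sqrt n/10$. Proposition 4 with $d=\lceil8\sqrt n\rceil+2$ gives a $d$-separating set $I$ with $|I|\ge8\sqrt n$. Put

$$\lambda=\sum\sigma(t)\,\delta_x,$$

where the sum runs over $t\in T$ and $x=t\oplus e_i\oplus e_j$ such that $i,j\in I$, $i<j$, and $F(x)=-\sigma(t)$. Since $d>2$, none of these vertices $x$ lies in $T$. Every term at $x$ has sign $-F(x)$, and $\lambda\not\equiv0$ by (∗∗).

Let $Q$ be admissible, let $s\in Q\cap T$, and put $J=\Phi(Q)\cap I$. The terms with $t\in Q$ have sign $\sigma(Q)$, so (2) holds if no other term contributes to $\lambda(Q)$.

Suppose that some $t\notin Q$ contributes. Then $\Delta(s,t)\setminus\Phi(Q)$ consists of one or two coordinates of $I$. Since $I$ is $d$-separating, $|J|\ge d-2\ge8\sqrt n$. Each such $t$ contributes at most $|J|$ terms. By (∗∗), the object $s$ contributes at least $|J|(|J|-1)/8\ge N|J|$ terms, so (2) holds again.

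Thus $\lambda$ is an obstruction with $-\operatorname{sign}\lambda=F$ on its support. By Proposition 1, no algorithm recognizes $F$ from $T$. ∎

The exact order of $L(F)$ for almost all $F$ is not determined by Theorem 4. Its upper bound cannot be extended to all functions.

**Proposition 6.** *For nonconstant $F$, the equality $L(F)=2^n$ holds if and only if $F(x)=\pm(-1)^{x_1+\dots+x_n}$.*

**Proof.** Let $F$ be one of these two functions, and let $T\ne E^n$ be labeled by $F$. Put $\lambda=-F$ outside $T$ and $\lambda=0$ on $T$. If $Q$ is admissible and has positive dimension, then $F(Q)=0$, so $\lambda(Q)=\sigma(Q)|Q\cap T|$. On admissible one-point intervals, $\lambda$ vanishes. Hence $\lambda$ is an obstruction, and Proposition 1 shows that $F$ is not recognized.

Any other $F$ is constant on some edge $\{x,x'\}$. For $T=E^n\setminus\{x\}$, this edge is admissible and assigns $x$ to the correct class. ∎

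Parity also requires all $2^n$ vertices as prototypes for the nearest-neighbor rule [10]. For typical functions, however, the two models differ exponentially. With prototypes in $E^n$, the nearest-neighbor rule needs at least $(1/2-o(1))2^n$ of them for almost all $F$ [11], whereas $O(n)$ training objects suffice here. This is not a compression of $F$: its description is carried by the conjunctions and their weights, whose number may be exponential.
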